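# A SHORT PROOF OF SYMMETRIC DUALITY FOR STRUCTURED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short, self-contained proof is given of McLinden's duality theorem for cone-constrained convex programs in paired locally convex spaces. Under his nondegeneracy, conjugacy and closedness hypotheses, the proof yields the asymptotic formulas for the optimal values, with their exceptional cases, and the saddlepoint characterization of solutions. When the primal value function is also bounded above near the origin, it yields dual attainment and, for a finite optimal value, the results on sensitivity and maximizing sequences. The five criteria for such boundedness are proved as well. One of them requires an open neighborhood, as an example shows. The argument rests on a known form of the Hahn-Banach theorem, which replaces a seminorm penalty by a linear one. No theorem of conjugate duality or subdifferential calculus is assumed.

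AMS Subject Classification: Primary 90C25

Key Words: Convex programming, Symmetric duality, Exact penalty, Sensitivity

**EXPLANATION**

Suppose that the constraints of a convex program may be violated on payment of a fine proportional to the size of the violation. Any lower bound for the cost which survives under such a fine also survives under a suitable linear price. Prices are the variables of the dual program. The existence questions of duality theory thus become questions of finding a large enough fine, and these are answered by applying convexity along a line segment.

## 1. Introduction.

Consider minimizing $h(x)-k(z)$ subject to $x\ge0$ and $Ax\ge z$, where $h$ is convex, $k$ is concave, and the orderings come from convex cones. Dual problems of the same type as the primal were found for linear objectives by Duffin [4] in 1956, for homogeneous ones by Eisenberg [5] in 1961, and for quadratic ones by Cottle [3] in 1963. In 1977 McLinden [9] united these theories by adding cones to the Fenchel-Rockafellar model [12]. His main results are Propositions 1–7 of [9] and their corollaries, which together we call the duality theorem.

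In [9], two conjugacy identities are checked. The substance of Propositions 3–7 is then obtained from Theorems 4, 7, 7′, 11 and 15–18 of Rockafellar [13], with a refinement from Robinson [10]. A modern treatment of the same general theory is Zălinescu [17, §§2.6–2.7], applied to conic linear programs in [18]. A full proof along these lines draws on biconjugation, improper convex functions, subdifferentiability, the formula for directional derivatives, the differentiability theory of Asplund and Rockafellar [1], and an open mapping theorem for multifunctions.

The aim here is to replace that development by a few inequalities. One penalty principle supplies the multipliers in the asymptotic formulas, in dual attainment, and in the dual criterion for stability. One estimate, (5.3), then gives the directional derivative, uniqueness and differentiability statements together.

The tools have a history. The penalty principle is a case of König's sandwich theorem [8], and our proof of it is that of Simons [15, Theorem 4]. Simons also used such principles for the proper case of biconjugation [14, Theorem 10.1] and for dual attainment [15, Theorem 7]. The connection between multipliers and penalty bounds appears in Gale [6] and Burke [2], and that between level sets and continuity of conjugates in [11]. Comparing difference quotients with nearly optimal dual vectors is Šmulian's idea [16], developed in [1]. The Banach space criterion uses the familiar open mapping iteration, as in [10]. The simplification claimed is in the proof of the theorem as a whole, and not in these individual devices.

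The penalty principle is proved in §2, and the model is set up in §3. Optimal values are treated in §4, stability in §5, and criteria for stability in §6. Our Proposition 2 and Corollary 2A contain Propositions 1 and 2 of [9] and their corollaries. From Proposition 3 onward the numbering agrees with [9]. Two qualifications left implicit there are made explicit: the assertions about maximizing sequences need a finite optimal value, and the neighborhood in Proposition 7(e) is open. Both fail without these qualifications.

All spaces are real, locally convex and Hausdorff, with topologies compatible with the indicated pairings. We assume only the following general facts (see [7]).

- A real sublinear function majorizes a linear function (Hahn-Banach). In consequence, a locally convex topology is that of uniform convergence on the polars of its neighborhoods of $0$. Also, a nonempty convex set in $R^n$ not having $0$ in its interior lies in a closed half-space bounded by a hyperplane through $0$.
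- Weakly closed equicontinuous sets are weakly compact (Alaoglu-Bourbaki).
- Weakly bounded sets are bounded (Mackey).
- The Mackey topology, that of uniform convergence on weakly compact absolutely convex sets, is compatible with the pairing (Mackey-Arens).
- A Banach space is not a countable union of nowhere dense sets (Baire).

## 2. The penalty principle.

Let $Z$ and $W$ be paired spaces. A function $\theta:Z\to[-\infty,+\infty]$ is convex if its epigraph is convex. Put $\operatorname{dom}\theta=\{\theta<+\infty\}$ and $\operatorname{lsc}\theta(z)=\liminf_{z'\to z}\theta(z')$, where $z'=z$ is allowed. The closure $\operatorname{cl}\theta$ is $\operatorname{lsc}\theta$ if this never takes the value $-\infty$, and is the constant $-\infty$ otherwise. The conjugate is $\theta^*(w)=\sup_z\{\langle z,w\rangle-\theta(z)\}$.

For concave functions the signs are reversed in the definitions of dom, usc and cl, and the conjugate is taken with an infimum. We abbreviate
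$$\theta^\flat(w)=(-\theta)^*(w)=\inf_z\{\theta(z)+\langle z,w\rangle\}.$$

**PROPOSITION 1.** Let $\theta$ be convex, $p$ a continuous seminorm, and $\alpha$ real. If $\theta+p\ge\alpha$ on $Z$, then $\theta^\flat(w)\ge\alpha$ for some $w\in W$.

PROOF. Let $\Gamma\subset Z\times R$ be the convex cone consisting of the origin and the positive multiples of the points $(a,b-\alpha)$ with $(a,b)\in\operatorname{epi}\theta$. On $\Gamma$ we have $p(a)+c\ge0$. Hence
$$q(z)=\inf\{p(z+a)+c\mid(a,c)\in\Gamma\}$$
satisfies $-p\le q\le p$. It is sublinear because $\Gamma$ is a convex cone. A linear minorant of $q$ is dominated by $p$, so it has the form $\langle\cdot,w\rangle$. For $(a,b)\in\operatorname{epi}\theta$ we get $-\langle a,w\rangle\le q(-a)\le b-\alpha$. ∎

**COROLLARY 1A.** Let $\theta$ be convex with nonempty domain.

(i) If $\theta^\flat\not\equiv-\infty$, then $\operatorname{lsc}\theta(z)=\sup_w\{\theta^\flat(w)-\langle z,w\rangle\}>-\infty$ for all $z$.

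(ii) If $\theta^\flat\equiv-\infty$, then $\operatorname{lsc}\theta$ is $-\infty$ on $\operatorname{cl}\operatorname{dom}\theta$ and $+\infty$ elsewhere.

Thus the supremum in (i) always equals $\operatorname{cl}\theta(z)$, and case (i) occurs exactly when $\operatorname{lsc}\theta$ is finite somewhere.

PROOF. By translation take $z=0$. Clearly $\operatorname{lsc}\theta(0)\ge\sup\theta^\flat$, and $\operatorname{lsc}\theta=+\infty$ off $\operatorname{cl}\operatorname{dom}\theta$. It suffices to prove the reverse inequality when $\theta^\flat\not\equiv-\infty$ or $0\in\operatorname{cl}\operatorname{dom}\theta$. Take a real $\alpha<\operatorname{lsc}\theta(0)$ and a continuous seminorm $p$ with $\theta\ge\alpha$ on $\{p\le1\}$.

If $c=\theta^\flat(w_0)$ is finite, then
$$\theta+|\langle\cdot,w_0\rangle|+|\alpha-c|\,p\ge\alpha .$$
If $0\in\operatorname{cl}\operatorname{dom}\theta$, choose $a\in\operatorname{dom}\theta$ with $p(a)\le\frac12$. For $z\in\operatorname{dom}\theta$ with $p(z)>1$, put $t=1/(2p(z))$. Then $p((1-t)a+tz)\le1$, so $\alpha\le(1-t)\theta(a)+t\theta(z)$. It follows that
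$$\theta+2(\theta(a)-\alpha)\,p\ge\alpha .$$
In either case Proposition 1 gives $\sup\theta^\flat\ge\alpha$. ∎

## 3. The cone-augmented model.

Let $X$ be paired with $V$, and $U$ with $Y$. Let $A:X\to U$ be linear with an adjoint $A^*:Y\to V$, as is the case when $A$ is continuous. Nonempty convex cones $P\subset X$ and $Q\subset U$ order these two spaces. The dual cones $P^*$ and $Q^*$, consisting of the functionals nonnegative on $P$ and $Q$, order $V$ and $Y$. The indicator of a set $E$ is denoted by $\psi_E$.

Let $h$ be convex on $X$ and $k$ concave on $U$, with $\operatorname{lsc}h$ and $\operatorname{usc}k$ each finite somewhere. By Corollary 1A, the functions $h,k,h^*,k^*$ are proper, $h^{**}=\operatorname{lsc}h$, and $P^{**}=\operatorname{cl}P$. Put
$$h_P=h+\psi_P,\qquad k_Q(u)=\sup\{k(z)\mid u\ge z\},$$
$$\ell=k^*-\psi_{Q^*},\qquad \eta(v)=\inf\{h^*(w)\mid w\ge v\}.$$
As in [9], we assume throughout that $C=\operatorname{dom}h_P$ and $D=\operatorname{dom}\ell$ are nonempty.

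Writing $u=z+q$ with $q\in Q$, and $v=w-s$ with $s\in P^*$, separates the variables in the conjugates and gives
$$k_Q^*=\ell,\qquad \eta^*=\operatorname{lsc}h+\psi_{\operatorname{cl}P}\le h_P. \tag{3.1}$$
Consequently
$$\eta\ge h_P^*>-\infty,\qquad k_Q\le\ell^*<+\infty. \tag{3.2}$$
McLinden's two hypotheses ask for equality here:
$$(H_1)\quad \eta=h_P^*,\qquad\qquad (H_2)\quad k_Q=\ell^*.$$
We write $(H_2^c)$ for $(H_2)$ together with the closedness of $h$ and $P$.

Define
$$F(x,u)=h_P(x)-k_Q(Ax+u),\qquad G(y,v)=\ell(y)-\eta(A^*y+v),$$
$$K(x,y)=\begin{cases}h(x)+\ell(y)-\langle Ax,y\rangle&\text{if }x\in C,\\ +\infty&\text{if }x\notin C.\end{cases}$$
By (3.2), no undefined sums occur. The function $F$ is convex, $G$ is concave, and each is finite somewhere.

The primal problem (P) is to minimize $f=F(\cdot,0)$, and the dual problem (D) is to maximize $g=G(\cdot,0)$. Explicitly, they are
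$$\min_{x\ge0}\ \inf_{Ax\ge z}\{h(x)-k(z)\}\qquad\text{and}\qquad\max_{y\ge0}\ \sup_{w\ge A^*y}\{k^*(y)-h^*(w)\}.$$
The value functions
$$\varphi(u)=\inf_xF(x,u),\qquad\gamma(v)=\sup_yG(y,v)$$
are convex and concave respectively, with nonempty domains. We have $\varphi(0)=\inf(P)$ and $\gamma(0)=\sup(D)$. A pair $(x,y)$ satisfies the Kuhn-Tucker conditions if it is a saddlepoint of $K$, that is, if $\inf K(\cdot,y)=\sup K(x,\cdot)$.

**PROPOSITION 2.** One always has
$$K(x,y)=\inf_u\{F(x,u)+\langle u,y\rangle\}, \tag{3.3}$$
$$G(y,v)\le\inf_x\{K(x,y)-\langle x,v\rangle\}=-F^*(v,-y), \tag{3.4}$$
$$F(x,u)\ge\sup_y\{K(x,y)-\langle u,y\rangle\}\ge\sup_{y,v}\{G(y,v)+\langle x,v\rangle-\langle u,y\rangle\}. \tag{3.5}$$
The last term is $-G^*(u,-x)$. The functions $F$ and $G$ are proper, with $\operatorname{lsc}F>-\infty$ and $\operatorname{usc}G<+\infty$.

Under $(H_1)$, equality holds in (3.4) and $G$ is closed. Under $(H_2)$, the first inequality in (3.5) is an equality and each $F(x,\cdot)$ is closed. Under $(H_2^c)$, both are equalities and $F$ is closed.

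PROOF. Formula (3.3) is the identity $k_Q^*=\ell$, after substituting $u'=Ax+u$. It gives the equality in (3.4), whose middle term is $\ell(y)-h_P^*(A^*y+v)$. Substituting $v'=A^*y+v$ in the last term of (3.5), we find that its three terms are
$$h_P(x)-k_Q(Ax+u),\qquad h_P(x)-\ell^*(Ax+u),\qquad \eta^*(x)-\ell^*(Ax+u).$$
The inequalities and the cases of equality now follow from (3.1) and (3.2). The equalities exhibit the functions in question as envelopes of continuous affine functions, which proves closedness. Finally, $F$ and $G$ are finite somewhere, so (3.5) gives $F$ a continuous affine minorant and $G$ a continuous affine majorant. ∎

**COROLLARY 2A.** For all $x$ and $y$,
$$g(y)\le\varphi^\flat(y)=\inf K(\cdot,y)\le\sup K(x,\cdot)\le f(x),\qquad(-\gamma)^*(x)\le\sup K(x,\cdot). \tag{3.6}$$
Under $(H_1)$ we have $g=\varphi^\flat$ and $\sup(D)=\sup\inf K$. Under $(H_2)$ we have $f(x)=\sup K(x,\cdot)$ and $\inf(P)=\inf\sup K$. Under $(H_2^c)$ we also have $f=(-\gamma)^*$. In all cases, $f(x)=g(y)$ if and only if $x$ solves (P), $y$ solves (D), and the optimal values agree.

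PROOF. Set $v=0$ in (3.4) and $u=0$ in (3.5), and use (3.3). ∎

## 4. Relationships between the optimal values.

**PROPOSITION 3.** (a) Under $(H_1)$, we have $g=(-\varphi)^*$ and $\operatorname{cl}\varphi=-g^*$. Moreover
$$\sup(D)=\liminf_{u\to0}\varphi(u), \tag{4.1}$$
unless $0\notin\operatorname{cl}\operatorname{dom}\varphi$ and $\operatorname{lsc}\varphi$ is nowhere finite. In that event the left side is $-\infty$, the right side is $+\infty$, and $\operatorname{lsc}\varphi=-\infty$ on its domain $\operatorname{cl}\operatorname{dom}\varphi$.

(b) Under $(H_2^c)$, we have $f=(-\gamma)^*$ and $\operatorname{cl}\gamma=-f^*$. Moreover
$$\inf(P)=\limsup_{v\to0}\gamma(v), \tag{4.2}$$
unless $0\notin\operatorname{cl}\operatorname{dom}\gamma$ and $\operatorname{usc}\gamma$ is nowhere finite. In that event the left side is $+\infty$, the right side is $-\infty$, and $\operatorname{usc}\gamma=+\infty$ on its domain $\operatorname{cl}\operatorname{dom}\gamma$.

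(c) Under $(H_1)$ and $(H_2^c)$, both formulas hold unless all of the following occur: $\varphi(0)=+\infty$, $\gamma(0)=-\infty$, $\operatorname{lsc}\varphi=-\infty$ on $\operatorname{cl}\operatorname{dom}\varphi$, and $\operatorname{usc}\gamma=+\infty$ on $\operatorname{cl}\operatorname{dom}\gamma$.

PROOF. Corollary 2A gives $\varphi^\flat=g$ in (a) and $(-\gamma)^\flat(x)=-f(-x)$ in (b). Apply Corollary 1A to $\varphi$ and to $-\gamma$. If either formula fails in (c), then $f\equiv+\infty$ and $g\equiv-\infty$, so case (ii) of Corollary 1A applies to both functions. ∎

**PROPOSITION 4.** Consider the following conditions:

(a) $\inf(P)=\sup(D)$;

(b) $\varphi(0)=\operatorname{cl}\varphi(0)$;

(c) $\sup\inf K=\inf\sup K$;

(d) $\gamma(0)=\operatorname{cl}\gamma(0)$.

Under $(H_1)$, (a) ⇔ (b) ⇒ (c) ⇒ (d). Under $(H_2)$, (b) ⇔ (c). Under $(H_1)$ and $(H_2^c)$, all four are equivalent.

If $x$ and $y$ solve (P) and (D) with equal values, then $(x,y)$ satisfies the Kuhn-Tucker conditions. The converse holds under $(H_1)$ and $(H_2)$.

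PROOF. Corollary 1A gives $\operatorname{cl}\varphi(0)=\sup\varphi^\flat$ and $\operatorname{cl}\gamma(0)=\inf(-\gamma)^*$. Hence by (3.6),
$$\gamma(0)\le\operatorname{cl}\varphi(0)=\sup\inf K\le\inf\sup K\le\varphi(0),$$
$$\gamma(0)\le\operatorname{cl}\gamma(0)\le\inf\sup K.$$
In the first line, $(H_1)$ makes the first inequality an equality, and $(H_2)$ does so for the last. In the second line, $(H_2^c)$ makes the last inequality an equality. The implications can now be read off. The assertions about saddlepoints are read off in the same way from (3.6). ∎

**COROLLARY 4A.** Assume $(H_1)$ and $\inf(P)=\max(D)$. If $x$ solves (P), then some $(x,y)$ satisfies the Kuhn-Tucker conditions. The converse holds if $f(x)=(\operatorname{cl}F(x,\cdot))(0)$, and in particular under $(H_2)$.

PROOF. For the first part, take any solution $y$ of (D). For the converse, (3.3) and Corollary 1A give $(\operatorname{cl}F(x,\cdot))(0)=\sup K(x,\cdot)$, this being trivial when $x\notin C$. Thus $f(x)=\inf K(\cdot,y)=g(y)$. ∎

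**PROPOSITION 5.** Under $(H_1)$, the following are equivalent:

(a) $y$ solves (D) and $\inf(P)=\sup(D)$;

(b) $-y\in\partial\varphi(0)$, that is, $\varphi(u)\ge\varphi(0)-\langle u,y\rangle$ for all $u$;

(c) $\inf(P)=\inf K(\cdot,y)$.

PROOF. By Corollary 2A, each says that $\varphi^\flat(y)=\varphi(0)$. ∎

When $\varphi(0)$ is finite, put
$$q_t(u)=\frac{\varphi(tu)-\varphi(0)}t\quad(t>0),\qquad\varphi'(0;u)=\lim_{t\downarrow0}q_t(u)=\inf_{t>0}q_t(u).$$

**COROLLARY 5A.** Assume $(H_1)$ and that $\varphi(0)$ is finite. Then $\inf(P)=\max(D)$ if and only if $\liminf_{u'\to u}\varphi'(0;u')$ is finite for some $u$.

PROOF. The function $\theta=\varphi'(0;\cdot)$ is convex and positively homogeneous, with $\theta(0)=0$. So $\theta^\flat(y)>-\infty$ exactly when $\theta+\langle\cdot,y\rangle\ge0$, that is, when $-y\in\partial\varphi(0)$. Apply the last assertion of Corollary 1A. ∎

## 5. Attainment and sensitivity.

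A sequence $(y_n)$ is maximizing if $g(y_n)\to\sup(D)$. We call $\varphi$ differentiable at $0$ *in relation to the topology of* $Y$ if, for some $\bar y$, the quotients $q_t$ tend to $-\langle\cdot,\bar y\rangle$ uniformly on each set
$$B=\{u\mid |\langle u,y\rangle|\le1\ \text{for all }y\in M\},$$
where $M$ is a neighborhood of $0$ in $Y$. Such sets $B$ are weakly bounded, and hence bounded.

**PROPOSITION 6.** Assume $(H_1)$, and let $\varphi$ be bounded above near $0$.

(a) $\inf(P)=\max(D)$.

(b) For each real $\beta$, the set $\{g\ge\beta\}$ is closed, convex, bounded, equicontinuous and weakly compact.

If the optimal value is not $-\infty$, then every maximizing sequence has weak cluster points, all of which solve (D), and the following also hold.

(c) $\varphi'(0;u)=\max\{-\langle u,y\rangle\mid y\text{ solves (D)}\}$.

(d) A vector $y$ is the unique solution of (D) if and only if $\varphi'(0;\cdot)=-\langle\cdot,y\rangle$. All maximizing sequences then converge weakly to $y$.

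(e) All maximizing sequences converge in the topology of $Y$ if and only if $\varphi$ is differentiable at $0$ in relation to that topology.

(At the value $-\infty$ every sequence is maximizing, which explains the restriction.)

PROOF. Put $m=\varphi(0)$. If $m=-\infty$, then $g\equiv-\infty$, and (a) and (b) are trivial. Let $m$ be finite. By convexity, after shrinking the given neighborhood, there is a continuous seminorm $p$ with $\varphi\le m+1$ on $\{p\le1\}$.

Write $d(y)=m-g(y)\ge0$. Since $g=\varphi^\flat$,
$$\varphi(u)-m\ge-\langle u,y\rangle-d(y)\qquad\text{for all }u,y. \tag{5.1}$$
Applying this on $\{p\le1\}$ and scaling, we obtain, whenever $d(y)$ is finite,
$$|\langle u,y\rangle|\le(1+d(y))\,p(u)\qquad\text{for all }u. \tag{5.2}$$
So the level sets are equicontinuous. They are weakly closed and convex because $g$ is an infimum of continuous affine functions. This proves (b).

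*Claim: if $p(u)\le\frac12$, then equality holds in (5.1) for some $y_u$ with $d(y_u)\le4p(u)$.*

Suppose first that $\varphi(u)$ is finite. The function $\theta=\varphi(u+\cdot)$ is at most $m+1$ on $\{p\le\frac12\}$. Let $a\in\operatorname{dom}\theta$ and $s>2p(a)$. The origin lies on the segment from $a$ to $-a/s$, so
$$(1+s)\theta(0)\le\theta(a)+s(m+1).$$
Letting $s\downarrow2p(a)$ gives $\theta+2(m+1-\theta(0))p\ge\theta(0)$. Proposition 1 yields $y_u$ with $g(y_u)-\langle u,y_u\rangle\ge\varphi(u)$, which is equality in (5.1).

Taking $u=0$ gives $d(y_0)=0$ and proves (a). By (5.1) and (5.2) with $y=y_0$, we then have $\varphi\ge m-p$. The finiteness of $\varphi(u)$ is therefore automatic. Using (5.2) again,
$$-p(u)\le\varphi(u)-m=-\langle u,y_u\rangle-d(y_u)\le p(u)-\tfrac12d(y_u),$$
which proves the claim.

Replace $u$ by $tu$ and divide by $t$. We obtain
$$-\langle u,y\rangle-\frac{d(y)}t\ \le\ q_t(u)\ \le\ -\langle u,y_{tu}\rangle,\qquad d(y_{tu})\le4t\,p(u). \tag{5.3}$$
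The first inequality holds for all $y$, $u$ and $t>0$, and the others hold when $tp(u)\le\frac12$.

A maximizing sequence is eventually in each weakly compact set $\{d\le\varepsilon\}$ with $\varepsilon>0$. It thus has weak cluster points, and they all solve (D).

For (c), the left side of (5.3) gives $\varphi'(0;u)\ge-\langle u,y\rangle$ for every solution $y$. The right side gives the opposite inequality for any weak cluster point $y$ of the maximizing sequence $(y_{u/n})$.

The equivalence in (d) follows from (c). Convergence follows because a sequence in a compact set with only one cluster point converges.

For (e), suppose that $\varphi$ is differentiable, and let $(y_n)$ be maximizing. For each set $B$ as above, the left side of (5.3) gives
$$\sup_{u\in B}\langle u,\bar y-y_n\rangle\le\sup_{u\in B}\{q_t(u)+\langle u,\bar y\rangle\}+\frac{d(y_n)}t .$$
Let $n\to\infty$ and then $t\downarrow0$. Since $B$ is symmetric, it follows that $y_n\to\bar y$.

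Conversely, suppose that all maximizing sequences converge. Interlacing with the constant sequence $y_0$ shows that they all converge to $y_0$. Take any $t_n\downarrow0$ and $u_n\in B$. Since $p$ is bounded on $B$, the vectors $y_{t_nu_n}$ are defined for large $n$ and form a maximizing sequence. By (5.3),
$$0\le q_{t_n}(u_n)+\langle u_n,y_0\rangle\le\langle u_n,\,y_0-y_{t_nu_n}\rangle\to0 .$$
This is the required uniform convergence. ∎

## 6. Criteria for stability.

Below, "core" means algebraic interior.

**PROPOSITION 7.** The function $\varphi$ is bounded above near $0$, and continuous at $0$, under any one of the following conditions.

(a) For some mapping $\xi:U\to X$, possibly constant, $F(\xi(u),u)$ is bounded above near $u=0$.

(b) $U=R^n$ and $0\in\operatorname{core}\operatorname{dom}\varphi$.

(c) $X$ and $U$ are Banach spaces, $(H_2^c)$ holds, and $0\in\operatorname{core}\operatorname{dom}\varphi$.

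(d) $U=R^n$, $(H_1)$ holds, and some level set $\{g\ge\beta\}$ is nonempty and bounded.

(e) $(H_2^c)$ holds, and for some open $N\subset V$ and real $\beta$ the set
$$S=\{y\mid G(y,v)>\beta\text{ for some }v\in N\}$$
is nonempty and equicontinuous.

Condition (e) does not require $(H_1)$ or $0\in N$, both of which are assumed in [9].

PROOF. Suppose that $\varphi\le c$ on a neighborhood $M$ of $0$. Then $\varphi\le(1-t)\varphi(0)+tc$ on $tM$ for $0<t<1$. If $\varphi(0)$ is finite, we also have $\varphi(u)\ge2\varphi(0)-\varphi(-u)$ near $0$. So continuity follows from boundedness above.

(a) We have $\varphi(u)\le F(\xi(u),u)$.

(b) For small $\varepsilon>0$, the points $\pm\varepsilon e_i$ lie in $\operatorname{dom}\varphi$. Hence $\varphi$ is bounded above on their convex hull.

(c) The convex sets
$$W_n=\{u\mid F(x,u)\le n\text{ for some }x\text{ with }\|x\|\le n\}$$
increase to $\operatorname{dom}\varphi$. The sets $j(W_n\cap-W_n)$, for positive integers $j$ and $n$, therefore cover $U$. By Baire's theorem, symmetry and convexity, some $\operatorname{cl}W_n$ contains a ball $B$ about $0$.

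Given $u_0\in B$, choose successively $w_i\in W_n$ such that $u_i=2(u_{i-1}-w_i)\in B$. Then $u_0/2=\sum_{i\ge1}2^{-i}w_i$. Choose $x_i$ with $\|x_i\|\le n$ and $F(x_i,w_i)\le n$, and put $x=\sum_{i\ge1}2^{-i}x_i$. The point $(x,u_0/2)$ is a limit of convex combinations of the $(x_i,w_i)$, and $F$ is closed. Hence $\varphi(u_0/2)\le n$.

(d) If $0\notin\operatorname{int}\operatorname{dom}\varphi$, there is an $e\ne0$ with $\langle\cdot,e\rangle\ge0$ on $\operatorname{dom}\varphi$. Since $g=\varphi^\flat$, we then have $g(y+te)\ge g(y)$ for all $t\ge0$, contrary to the hypothesis. Thus (b) applies.

(e) Choose $y_0\in S$, $v_0\in N$ and $\delta>0$ with $G_0=G(y_0,v_0)>\beta+\delta$. Choose a continuous seminorm $r$ with $v_0+\{r\le1\}\subset N$, and put
$$\rho(v)=1+r(v-v_0),\qquad p(u)=\sup_{y\in S}|\langle u,y-y_0\rangle|.$$
By equicontinuity, $p$ is a continuous seminorm.

For $(y,v)\in\operatorname{dom}G$, let $\lambda=\max\{0,G_0-G(y,v)\}$ and $1/t=\rho(v)+\lambda/\delta$. At the point $(1-t)(y_0,v_0)+t(y,v)$, the second coordinate lies in $N$ and $G\ge G_0-t\lambda>\beta$. So the first coordinate lies in $S$, and
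$$|\langle u,y-y_0\rangle|\le p(u)\,(\rho(v)+\lambda/\delta)\qquad\text{for all }u. \tag{6.1}$$
On the neighborhood $M=\{u\mid p(u)\le\delta,\ |\langle u,y_0\rangle|\le1\}$ this gives
$$G(y,v)-\langle u,y\rangle\le\max\{G_0,G(y,v)\}+1+\delta\rho(v).$$
Fix $(x_1,u_1)\in\operatorname{dom}F$. If $G(y,v)>G_0$, then $\lambda=0$, and (3.5) and (6.1) give
$$G(y,v)\le F(x_1,u_1)-\langle x_1,v\rangle+\langle u_1,y_0\rangle+p(u_1)\rho(v).$$
Hence there are a constant $c$ and a continuous seminorm $r'$ such that
$$G(y,v)-\langle u,y\rangle\le c+r'(v)\qquad\text{for all }y,\ v\text{ and all }u\in M.$$
For $u\in M$, apply Proposition 1 to the convex function $v\mapsto\inf_y\{\langle u,y\rangle-G(y,v)\}$. It yields an $x$ such that $G(y,v)+\langle x,v\rangle-\langle u,y\rangle\le c$ for all $(y,v)$. By equality in (3.5), $\varphi(u)\le F(x,u)\le c$. ∎

**COROLLARY 7A.** Assume (e), with equicontinuity replaced by weak compactness of the closure of $S$. Then $\varphi$ is bounded above on a Mackey neighborhood of $0$. If $(H_1)$ also holds, Proposition 6 applies with the Mackey topology on $U$.

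PROOF. Shrink $N$ to an open convex neighborhood of $v_0$. Then $S$ is nonempty and convex, with weakly compact closure $T$. The convex hull of $T\cup-T$ is weakly compact and absolutely convex, so $S$ is equicontinuous for the Mackey topology. The remaining hypotheses involve $U$ only through its pairing with $Y$. For the assumption on $\operatorname{usc}k$, this follows from Corollary 1A. ∎

*Example.* In (e), one cannot allow an arbitrary neighborhood of $0$, or even a closed ball. Let $U=Y=\ell^2$ and $X=V=R\times\ell^2$, with their Hilbert norms. Take $P=X$, $Q=\{0\}$, $A(\sigma,a)=a$, $k=-\psi_{\{0\}}$, and
$$h(\sigma,a)=\max\Big\{\sigma,\ 2\sigma+\sum_n n|a_n|\Big\}.$$
This is the support function of the closed convex set
$$E=\{(1+t,b)\in V\mid0\le t\le1,\ |b_n|\le tn\text{ for all }n\}.$$
Both $(H_1)$ and $(H_2^c)$ hold, and $G(y,(\tau,b))=-\psi_E(\tau,y+b)$. If $N$ is the closed unit ball and $\beta=-1$, then $S=\{0\}$. Yet $\varphi(u)=+\infty$ whenever $\sum n|u_n|=\infty$, and such $u$ occur arbitrarily near $0$.

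## 7. Concluding comments.

The cones and the transformation $A$ enter only through the computations of §3. In Propositions 5 and 6, hypothesis $(H_1)$ serves only to identify $g$ with $\varphi^\flat$. Those propositions therefore hold without $(H_1)$ if (D) is replaced by the problem of maximizing $\inf K(\cdot,y)$.

We have not treated the supplementary material of [9]: the sufficient conditions for $(H_1)$ and $(H_2)$ in its Proposition 8, the expanded model of its §§5–6, and the special conjugates of its §7. None of it is needed for the duality theorem.

## REFERENCES

[1] Asplund, E., and Rockafellar, R. T. (1969). Gradients of convex functions. Trans. Amer. Math. Soc. 139, 443-467.

[2] Burke, J. V. (1991). Calmness and exact penalization. SIAM J. Control Optim. 29, 493-497.

[3] Cottle, R. W. (1963). Symmetric dual quadratic programs. Quart. Appl. Math. 21, 237-243.

[4] Duffin, R. J. (1956). Infinite programs. In Annals of Mathematics Studies, No. 38. Princeton University Press, Princeton. 157-170.

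[5] Eisenberg, E. (1961). Duality in homogeneous programming. Proc. Amer. Math. Soc. 12, 783-787.

[6] Gale, D. (1967). A geometric duality theorem with economic applications. Rev. Econom. Stud. 34, 19-24.

[7] Kelley, J. L., Namioka, I., et al. (1963). Linear Topological Spaces. Van Nostrand, Princeton.

[8] König, H. (1982). On some basic theorems in convex analysis. In Modern Applied Mathematics (B. Korte, ed.). North-Holland, Amsterdam. 107-144.

[9] McLinden, L. (1977). Symmetric duality for structured convex programs. MRC Technical Summary Report 1778, University of Wisconsin-Madison. Journal version: Trans. Amer. Math. Soc. 245 (1978), 147-181. Numbering here follows the report.

[10] Robinson, S. M. (1976). Regularity and stability for convex multivalued functions. Math. Oper. Res. 1, 130-143.

[11] Rockafellar, R. T. (1966). Level sets and continuity of conjugate convex functions. Trans. Amer. Math. Soc. 123, 46-63.

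[12] _____, (1967). Duality and stability in extremum problems involving convex functions. Pacific J. Math. 21, 167-187.

[13] _____, (1974). Conjugate Duality and Optimization. SIAM, Philadelphia.

[14] Simons, S. (2009). Banach SSD spaces and classes of monotone sets. arXiv:0908.0383.

[15] _____, (2011). The asymmetric sandwich theorem. arXiv:1108.5604.

[16] Šmulian, V. L. (1940). Sur la dérivabilité de la norme dans l'espace de Banach. Dokl. Akad. Nauk SSSR 27, 643-648.

[17] Zălinescu, C. (2002). Convex Analysis in General Vector Spaces. World Scientific, River Edge.

[18] _____, (2022). On the duality gap and Gale's example in conic linear programming. arXiv:2205.12631.
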